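# Averaging Without Coupling: A Direct Proof of Self-Gating Impossibility for LLM Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM agents adapt by adding reflections to a textual memory, and a gate decides which reflections to keep. Chen et al. (2026) showed that a gate reading only text cannot reduce the error in both members of an ambiguous pair of environments, although a grounded gate can. Their proof couples two runs and relates them through a reflection identity. We give a proof that uses neither device. The two errors of a single memory are added, and the sum obeys a one-line rule that does not depend on which class of reflection was accepted. This gives the weak and strict forms of the theorem at once, with an explicit margin. The argument needs no symmetry and extends to any finite family of environments. A similar averaging step proves the convergence rates of Stochastic Reflective Memory Ascent (SRMA), with the original constants, from Bernoulli's inequality.

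## 1 Introduction

An agent with frozen weights can still learn by writing down lessons and reading them later (Shinn et al. 2023; Madaan et al. 2023). Lessons may be wrong, so systems screen them with a textual critic or an external test. Chen et al. (2026) separate these two kinds of screening. Their Self-Gating Impossibility theorem (Theorem 4 there) is the result that motivates their algorithm, SRMA, and we take it as their main theorem.

Their argument has three steps. It couples the runs in the two environments so that the accepted labels agree. It then relates the two error trajectories by the identity $f_{1-a}(v)=1-f_a(1-v)$. Finally, it extracts a bound on the summed error, which requires comparing a composition of update maps at the two starting points $e_0$ and $1-e_0$. This raises two questions. First, must the trajectories be followed at all? Second, does the theorem depend on the mirror symmetry of the pair?

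The answer to both is no. An ambiguous reflection multiplies both errors by $1-\kappa$ and adds $\kappa$ to exactly one of them. Their sum therefore moves towards $1$, whichever reflection it was. This is a fact about every memory, and it holds before any gate or randomness is introduced.

Our contributions are: **(1)** a direct proof of the full impossibility theorem, with a quantitative margin (Sec. 3.2); **(2)** an extension to families without symmetry, with a converse (Sec. 3.3); and **(3)** a self-contained proof of the paper's other principal result, the SRMA convergence theorem (Sec. 3.4).

## 2 Related Work

**Grounding and self-evaluation.** The model, the ambiguous pair, and the qualitative content of Theorem 1 are due to Chen et al. (2026), as is Theorem 2. The inequality between summed errors is implicit in their coupling; what changes here is its derivation. Our calculation for the free-form and grounded gates is the affine recursion they indicate. Guo et al. (2026, Sec. 3.2) bound the error probabilities of a single accept-or-reject decision by total variation, but do not treat the error accumulated in memory.

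**Two-point lower bounds.** Bounding a sum of two losses for every action and then averaging is Le Cam's method (Le Cam 1973; see Han 2021 for this formulation). The mirror-world proposition of arXiv:2612.37014 applies it to label-free learning. Our proof treats the final memory as the action and checks the pointwise condition in one line.

**Drift analysis.** The usual route to the SRMA rate is Jensen's inequality followed by a lemma on $u_{t+1}\le u_t-cu_t^{1+\beta}$ (Polyak 1987; restated as Lemma 2 by Johnstone and Moulin 2017). Kötzing and Witt (2020, Theorem 2) give a general fixed-budget bound for convex drift $h$ with $x-h(x)$ non-decreasing. For $h(x)=cx^{1+\beta}$ on $[0,1]$, that condition requires $c(1+\beta)\le1$. We instead linearise around the target rate. Reduction to a linear recursion of the type studied by Chung (1954) is a familiar device, as are time-dependent potentials (Bansal and Gupta 2019).

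## 3 Methodology

Sections 3.1 and 3.2 contain the whole proof of the main theorem. No result of Chen et al. is assumed.

### 3.1 Problem Formulation: Gates on an Ambiguous Pair

A memory is a finite sequence of reflections, and $m\oplus z$ denotes $m$ with the reflection $z$ appended. A run starts at a fixed memory $m^0$. In round $t$, a proposal $z$ is drawn from a kernel $P(\cdot\mid m^t)$. If the gate accepts it, then $m^{t+1}=m^t\oplus z$; otherwise $m^{t+1}=m^t$.

**Definition 1 (Ambiguous Pair).** Fix $\kappa\in(0,1)$, $\mu\in(0,\frac12]$ and $e_0\in[0,\frac12]$. Two disjoint classes $C_0,C_1$ of *ambiguous* reflections each have probability $\mu$ under $P(\cdot\mid m)$, for every reachable $m$. Two environments, $+$ and $-$, share all text-level laws and assign errors $V^\pm(m)$, with $V^\pm(m^0)=e_0$.

A *corrective* reflection changes an error $v$ to $f_0(v)=(1-\kappa)v$. A *harmful* reflection changes it to $f_1(v)=(1-\kappa)v+\kappa$. In environment $+$, the class $C_0$ is corrective and $C_1$ is harmful; in environment $-$, the reverse holds. Every other reflection is *inert* and changes neither error.

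**Definition 2 (Gates).** A gate is *self-contained* if its decisions depend only on the text generated so far and its own randomness. The *free-form* gate accepts every proposal. The *grounded* gate observes the true error and accepts exactly the proposals that lower it.

Write $e_T^\pm$ for the expectation of $V^\pm(m^T)$ when the run takes place in environment $\pm$.

### 3.2 Why Text Alone Fails: A Floor for the Summed Error

**Theorem 1 (Self-Gating Impossibility).** *Fix a self-contained gate and a horizon $T$. Let $q_T$ be the probability that some ambiguous proposal is accepted by time $T$. Then*

$$
\max\{e_T^+,e_T^-\}\;\ge\;e_0+\kappa\left(\tfrac12-e_0\right)q_T. \tag{1}
$$

*In particular, the maximum is at least $e_0$, and it exceeds $e_0$ if $e_0<\frac12$ and $q_T>0$.*

*In either environment, the free-form gate has $e_T^\pm\to\frac12$. The grounded gate accepts only corrective proposals and has $e_T^\pm=e_0(1-\kappa\mu)^T\to0$.*

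*Proof.* Let $D(m)=V^+(m)+V^-(m)-2e_0$. An inert reflection leaves $D$ unchanged. An ambiguous reflection $z$ is harmful in exactly one environment, so

$$
D(m\oplus z)=(1-\kappa)D(m)+\kappa(1-2e_0). \tag{2}
$$

Since $D(m^0)=0$ and $1-2e_0\ge0$, we have $D\ge0$ on every memory, and $D\ge\kappa(1-2e_0)$ once an ambiguous reflection has been appended. Neither the proposal law nor a self-contained gate depends on the environment, so $m^T$ has the same law in both. Hence

$$
e_T^++e_T^--2e_0=\mathbb E\,D(m^T)\ge\kappa(1-2e_0)\,q_T,
$$

which gives (1).

For the remaining claims, fix either environment and drop the superscript. At error $v$, a proposal would change the error by $-\kappa v$ with probability $\mu$, by $\kappa(1-v)$ with probability $\mu$, and otherwise not at all. The grounded gate keeps only the first change, so $e_{t+1}=(1-\kappa\mu)e_t$. The free-form gate keeps both, so $\frac12-e_{t+1}=(1-2\kappa\mu)(\frac12-e_t)$. Both factors lie in $(0,1)$, and the claims follow. ∎

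**Remark 1 (What has been removed).** The proof constructs no joint process, uses no reflection identity, and composes no update maps. The order and labels of the accepted reflections never enter (2). Strictness needs no separate argument, because it is the last term of (1). That term is exact for the free-form gate at $T=1$, where $q_1=2\mu$.

### 3.3 Beyond Mirror Pairs

The proof of (1) used only that one average of the errors cannot fall below $e_0$. This can hold without any symmetry.

Consider finitely many environments $\varepsilon$ with common text-level laws and a common initial error $e_0\in[0,1]$. In environment $\varepsilon$, let a non-inert reflection $z$ change the error $v$ to $(1-\kappa)v+\kappa h^\varepsilon(z)$, where $h^\varepsilon(z)\in[0,1]$. Call a probability vector $\pi$ on the environments *blocking* if

$$
\sum_\varepsilon\pi_\varepsilon h^\varepsilon(z)\ge e_0\qquad\text{for every non-inert }z.
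$$

**Proposition 1 (Blocking Averages).** *If a blocking vector exists, then $\max_\varepsilon e_T^\varepsilon\ge e_0$ for every self-contained gate and every $T$.*

*Conversely, suppose that no blocking vector exists, that there are finitely many non-inert reflections, and that each has $P(z\mid m)\ge\delta>0$ for all $m$. Then some self-contained gate has $e_T^\varepsilon<e_0$ for all $\varepsilon$ and all $T\ge1$.*

*Proof.* For blocking $\pi$, the function $D=\sum_\varepsilon\pi_\varepsilon V^\varepsilon-e_0$ vanishes at $m^0$. It satisfies $D(m\oplus z)\ge(1-\kappa)D(m)$ for non-inert $z$, and is unchanged by inert $z$. Thus $D\ge0$, and taking the expectation under the common law of $m^T$ proves the first claim.

For the converse, use von Neumann's minimax theorem: $\max_\pi\min_w\pi^\top Hw=\min_w\max_\pi\pi^\top Hw$ for a finite matrix $H$, with $\pi,w$ ranging over probability vectors. For $H=(h^\varepsilon(z))$ the left side is below $e_0$. So some $w$ has $\bar h^\varepsilon:=\sum_z w_zh^\varepsilon(z)<e_0$ for all $\varepsilon$. Accept each non-inert $z$ with probability $\delta w_z/P(z\mid m)$. Then $e_{t+1}^\varepsilon=(1-\kappa\delta)e_t^\varepsilon+\kappa\delta\bar h^\varepsilon$, which is below $e_0$ for all $t\ge0$. ∎

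For example, take $k$ environments in which every non-inert reflection is corrective in at most one and harmful in the rest. The uniform vector is blocking whenever $e_0\le1-1/k$.

### 3.4 SRMA: Rates by Averaging

SRMA assigns each memory a verifier risk in $[0,1]$ and accepts a candidate exactly when that risk strictly falls. Let $\mathcal F_t$ be the history and $R_t$ the risk at time $t$. Thus $R_{t+1}\le R_t$, with equality on rejection. Put $r_t=\mathbb ER_t$.

**Assumption 1 (Corrective Mass and Decrement).** There are $c_1,c_2\in(0,1]$ and $\beta\in[0,1]$ such that, on $\{R_t>0\}$,

$$
\Pr[\text{accept}\mid\mathcal F_t]\ge c_1R_t^\beta,\qquad
\mathbb E[R_t-R_{t+1}\mid\mathcal F_t,\text{accept}]\ge c_2R_t.
$$

**Theorem 2 (SRMA Convergence; Chen et al. 2026, Theorem 5).** *Under Assumption 1, put $c=c_1c_2$. Then $R_t\to0$ almost surely, and*

$$
r_T\le b_T:=
\begin{cases}
(1-c)^Tr_0,&\beta=0,\\
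(r_0^{-\beta}+c\beta T)^{-1/\beta},&0<\beta\le1,
\end{cases}
$$

*where $b_T=0$ if $r_0=0$. If the task error $V$ is at most $L$ times the risk on every reachable memory, then $\mathbb EV(m^T)\le Lr_T\to0$.*

*Proof.* We may assume $r_0>0$, since otherwise every $R_t$ vanishes almost surely. Multiplying the two bounds in Assumption 1 gives

$$
\mathbb E[R_{t+1}\mid\mathcal F_t]\le R_t-cR_t^{1+\beta}, \tag{3}
$$

which also holds on $\{R_t=0\}$. For $\beta=0$, take expectations and iterate.

For $\beta>0$, fix $t$ and put $\lambda=c\beta b_{t+1}^\beta$ and $Y=R_t/b_{t+1}$. The definition of $b_t$ gives $1-\lambda=(b_{t+1}/b_t)^\beta>0$. Apply Bernoulli's inequality, $y^p\ge1+p(y-1)$ for $y\ge0$ and $p\ge1$, first to $Y$ and then to $1-\lambda$:

$$
\begin{aligned}
\mathbb E\!\left[\frac{R_{t+1}}{b_{t+1}}\,\middle|\,\mathcal F_t\right]
&\le Y-\frac\lambda\beta Y^{1+\beta}
\le\Bigl(1-\bigl(1+\tfrac1\beta\bigr)\lambda\Bigr)Y+\lambda\\
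&\le(1-\lambda)^{1+1/\beta}\,Y+\lambda
=(1-\lambda)\frac{R_t}{b_t}+\lambda.
\end{aligned} \tag{4}
$$

Taking expectations, $r_t/b_t\le1$ implies $r_{t+1}/b_{t+1}\le1$. The induction starts from $r_0=b_0$.

In both regimes $0\le\mathbb E\inf_tR_t\le b_T\to0$, so the non-increasing sequence $R_t$ tends to zero almost surely. The last claim follows by taking expectations in $V(m^T)\le LR_T$. ∎

**Remark 2 (One mechanism).** Equations (2) and (4) both concern a map $s\mapsto(1-\lambda)s+\lambda$, which moves $s$ towards $1$ without passing it. For $s=V^++V^-$ this gives the floor, and for $s=r_t/b_t$ it gives the rate.

## 4 Conclusion

Self-gating impossibility follows from one deterministic identity for the summed error and one expectation. The coupling and the mirror symmetry of the original argument can both be dropped. Under the hypotheses of Proposition 1, a blocking average is also the only obstruction to improving in every environment.

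**Limitations.** The original argument is short, and the underlying two-point principle is classical. Our comparison is with the proof sketches on arXiv, since the supplement they cite was not available to us. For Theorem 2 the saving is in prerequisites rather than length. The proof avoids the nonlinear recursion and its comparison lemma, but Bernoulli's inequality is the same tangent-line estimate that underlies the classical route. We do not revisit the coordination game, the tightness constructions, or the experiments of Chen et al.
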